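# A Short Proof of the Approximation Bound for the LEPA Crowdsensing Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the approximation bound of LEPA, the crowdsensing incentive mechanism of Zhang, He, Zhang and Chen. The bound compares the queue-adjusted payment $P$ of one time slot with its optimum $P^*$, and reads $P\le 2\delta\theta dH_d(P^*+mn)$. Its original proof passes through an auxiliary covering problem and imports the harmonic analysis of the greedy algorithm. We show that neither is needed, by charging each winner's payment to the requirement that she removes. When no user is indispensable and the bid ratio $\delta$ is nonnegative, this gives the stronger bound $P\le\delta d(P^*+mn)$, with ties in the definition of $\delta$ resolved by a fixed rule. The factor $d$ is best possible. Both conditions are tacit in the original proof: without the first the payments are undefined, and without the second the original bound can fail.

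## 1. Introduction

### 1.1 Motivation

A crowdsensing service, such as a live traffic map, needs a steady supply of measurements. Its Fusion Center (FC) must therefore keep Participatory Users (PUs) interested over many time slots without paying too much. LEPA [1] does this by running a greedy reverse auction in each slot, after discounting the bids of PUs who have been waiting to be selected. Its main guarantee [1, Theorem 7] is

$$P\le 2\delta\theta dH_d\,(P^*+mn). \tag{1}$$

Here $d$ is the total sensing requirement in units, $\theta$ is the largest number of tasks of one PU, and $\delta$ is a ratio of discounted bids. The largest discount is $m$, and there are $n$ PUs.

The proof in [1] has four stages. It shifts the discounted costs to obtain a covering problem with nonnegative weights. It quotes from [2] a $2\theta H_d$ approximation guarantee for greedy covering. It then relates the optima of the two problems, and finally converts the winners' cost into their payment. The quoted guarantee carries most of the difficulty.

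However, (1) concerns payments, and these can be summed directly. There is no need to estimate the cost of the winners.

### 1.2 Summary of Main Contributions

Our results hold in the model of Section 3, where no PU is indispensable and requirements are measured in a common unit.

- For $\delta\ge0$, we prove (1) with the factor $2\theta H_d$ removed. The proof uses no outside result, no auxiliary problem and no harmonic sum. It fixes a tie rule in the definition of $\delta$, which [1] leaves open.
- The ratio $\delta$ printed in [1] differs from the ratio $\delta_0$ that the proof there supports. Our theorem covers both. For $\delta_0\ge 0$, a separate three-step count also proves (1) under every tie rule.
- We show by example that the remaining factor $d$ is optimal, and that (1) can fail when $\delta<0$.

The truthfulness and running time of LEPA are separate claims, which we neither use nor reprove.

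### 1.3 Organization of This Paper

Section 2 reviews earlier work, and Section 3 defines the auction and the quantities in (1). Section 4 contains the proof. Section 5 tests the bound on explicit instances, and Section 6 concludes.

## 2. Related Work

Virtual queues were used to sustain long-term participation by Gao et al. [4] and by Sun [5]. Within one slot, LEPA is a greedy covering auction of the kind studied by Jin et al. [2, 3]. The pairing of a greedy rule with critical payments goes back to Lehmann et al. [6], and harmonic bounds for weighted greedy covering to Chvátal [7] and Dobson [8]. We know of no proof of (1) other than the one in [1].

A second line of work bounds critical payments in order to meet a budget, and it is the closest to ours in method. Singer [9, Lemmas 4.5 and 4.6] compares the greedy runs with and without a winner. He bounds her payment by a multiple of her marginal contribution, and then sums over the winners. Chen et al. [10] refined this approach. Lemma 1 below adapts that idea to covering with weights of either sign. The averaging step in Lemma 2 and the double count in Appendix A are standard for covering problems.

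What we add is the observation that these elementary steps replace the whole analysis behind (1) and give the optimal factor.

## 3. Problem Formulation

This section restates the one-slot model of [1] and makes its tacit conventions explicit.

### 3.1 System Overview

Let $\mathcal U$ be a set of $n$ PUs and $\mathcal T$ a finite set of tasks. PU $i$ can perform the tasks in $\Gamma_i\subseteq\mathcal T$. She has a combined sensing and privacy cost $c_i=c_i^s+c_i^p\epsilon\ge0$ and a queue backlog $q_i\ge0$. As in the analysis of [1], bids equal costs. For a parameter $\gamma>0$, put

$$w_i=c_i-\frac{q_i}{\gamma},\qquad m=\max_{i\in\mathcal U}\frac{q_i}{\gamma}.$$

The weight $w_i$ may be negative, but $w_i+m\ge0$.

Task $j$ has a requirement $r_j\ge0$, and the requirements are not all zero. A set of PUs is *feasible* if, for every $j$, at least $r_j$ of its members can perform $j$. We assume that $\mathcal U\setminus\{i\}$ is feasible for every $i$, since otherwise the payment rule below is undefined.

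Requirements need not be integers. They are measured in a unit $\Delta r$, by which we mean that $1$ and all $r_j$ are integer multiples of $\Delta r$. Put

$$d=\frac1{\Delta r}\sum_{j\in\mathcal T}r_j,\qquad \theta=\max_{i\in\mathcal U}|\Gamma_i|,\qquad H_d=1+\frac12+\dots+\frac1d.$$

### 3.2 Auction Model

**Winner selection** [1, Algorithm 2]. The auction maintains residual requirements $r'_j$, starting from $r'_j=r_j$. The current *gain* of PU $i$ is

$$g_i=\sum_{j\in\Gamma_i}\min\{r'_j,1\}.$$

A PU is *eligible* if she is not yet selected and her gain is positive. Each round selects an eligible PU $k$ with the smallest ratio $w_k/g_k$, breaking ties by a fixed order of the PUs. It then subtracts $\min\{r'_j,1\}$ from $r'_j$ for every $j\in\Gamma_k$. The run ends when all residuals vanish, and the selected PUs form the winner set $\mathcal S$.

Three facts are immediate. Gains never increase. Every positive gain is at least $\Delta r$. Each round lowers $\sum_j r'_j$ by exactly the gain of the selected PU.

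**Payment determination** [1, Algorithm 3]. For a PU $i$, run the selection on $\mathcal U\setminus\{i\}$. A round of this run that selects $k$ makes $i$ the *offer* $g_iw_k/g_k$, with gains taken at the start of the round. The *critical PU* $k_i$ is the one selected in the round with the largest offer. If several rounds tie, we take the last. A winner $i$ receives

$$p_i=\max\Big\{0,\ \frac{q_i}{\gamma}+\frac{g_i}{g_{k_i}}\,w_{k_i}\Big\},$$

with gains taken in the round of $k_i$. The choice among tied rounds does not affect $p_i$.

### 3.3 Design Objective

We normalize the objective as in [1, Appendices B and C], so the auction achieves

$$P=\sum_{i\in\mathcal S}\Big(p_i-\frac{q_i}{\gamma}\Big).$$

Let $P^*$ be the least value of this expression over feasible sets and individually rational payments, meaning $p_i\ge c_i$ for each selected PU. Further constraints, such as truthfulness, can only raise $P^*$, so our upper bounds survive them. If $\mathcal S^*$ is an optimal set, then

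$$P^*+mn\ \ge\ \sum_{o\in\mathcal S^*}(w_o+m)\ +\ m\,(n-|\mathcal S^*|), \tag{2}$$

and every term on the right is nonnegative.

It remains to define the bid ratio. Put

$$\mu=\min_{i\in\mathcal U}(w_{k_i}+m),\qquad \mu_0=\min_{i\in\mathcal U}(w_i+m),$$

$$\delta=\frac{\max_{i\in\mathcal U}w_{k_i}}{\mu},\qquad \delta_0=\frac{\max_{i\in\mathcal S}w_{k_i}}{\mu_0}.$$

The ratio printed in [1] is $\delta$. The proof there bounds the shifted weight of each winner from below by $\mu_0$, so the ratio it supports is $\delta_0$. We treat both. A statement about either ratio presumes that its denominator is nonzero.

## 4. Theoretical Analysis

We bound $P$ from above and $P^*+mn$ from below, separately. Let

$$W=\max\Big\{0,\ \max_{i\in\mathcal S}w_{k_i}\Big\}.$$

Since $W\ge0$ and $q_i\ge0$, the payment rule gives, for every winner $i$,

$$p_i-\frac{q_i}{\gamma}\ \le\ \frac{g_i}{g_{k_i}}\,W\ \le\ \frac{g_i}{\Delta r}\,W, \tag{3}$$

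with gains taken in the round of $k_i$.

**Lemma 1.** $P\le dW$.

*Proof.* Let winner $i$ be selected in round $t$, with gain $G_i$. The runs with and without $i$ make the same first $t-1$ selections.

In a round before $t$, PU $i$ was eligible and the selected PU $k$ was preferred to her. So $w_k/g_k\le w_i/g_i$, and the offer is at most $w_i$. In round $t$, she was preferred to the PU who replaces her, so the offer is at least $w_i$.

Hence the last largest offer is made in round $t$ or later, when $g_i\le G_i$. The gains $G_i$ of the winners add up to $\sum_jr_j=d\,\Delta r$. Summing (3) gives

$$P\le\frac{W}{\Delta r}\sum_{i\in\mathcal S}G_i=dW.\qquad\square$$

Because $\mathcal S^*$ is nonempty, (2) gives $\mu_0\le P^*+mn$ at once. This is all that $\delta_0$ requires. The printed ratio $\delta$ needs the same inequality for $\mu$.

**Lemma 2.** $\mu\le P^*+mn$.

*Proof.* If $\mathcal S^*=\mathcal U$, then $\mu$ is one of the terms in (2). Otherwise fix $i\notin\mathcal S^*$ and write $k=k_i$. Since $\mu\le w_k+m$ and the last term of (2) is at least $m$, it suffices to show that $w_k\le\sum_{o\in\mathcal S^*}(w_o+m)$. We may assume $w_k>0$.

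Consider the round that selects $k$ in the run without $i$, and let $O$ be the set of eligible members of $\mathcal S^*$. As $\mathcal S^*$ is feasible, every task with a positive residual can be performed by a member of $O$. Thus $\sum_{o\in O}g_o\ge g_k$. Since $k$ has the smallest ratio,

$$w_k\le\frac{w_k}{g_k}\sum_{o\in O}g_o\le\sum_{o\in O}w_o\le\sum_{o\in\mathcal S^*}(w_o+m).\qquad\square$$

**Theorem 3 (Approximation Bound).** *In the model of Section 3, if $\delta\ge0$, then*

$$P\ \le\ \delta d\,(P^*+mn)\ \le\ 2\delta\theta dH_d\,(P^*+mn).$$

*The same statement holds with $\delta_0$ in place of $\delta$.*

*Proof.* If $\delta\ge0$, then $W\le\delta\mu$. Lemmas 1 and 2 give

$$P\le dW\le d\delta\mu\le d\delta\,(P^*+mn).$$

If $\delta_0\ge0$, use $W=\delta_0\mu_0$ and $\mu_0\le P^*+mn$ in the same way. The second inequality holds because $2\theta H_d\ge1$ and $P^*+mn\ge0$. $\square$

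If either ratio is negative, then $W=0$ and Lemma 1 gives $P\le0$.

Lemma 1 uses our choice of the last tied round in the definition of $k_i$. For the form of (1) that is proved in [1], this choice is immaterial.

**Theorem 4 (Arbitrary Ties).** *In the model of Section 3, let each $k_i$ come from any round with the largest offer. If the resulting $\delta_0$ is nonnegative, then $P\le\delta_0\theta d\,(P^*+mn)$.*

The proof, given in Appendix A, is independent of Lemmas 1 and 2.

## 5. Performance Evaluation

Three instances show the limits of Theorem 3. In each of them, all $r_j=1$ and $\Delta r=1$.

**The factor $d$ is optimal.** Take $d\ge2$ tasks, one PU who can perform all of them, and $d$ further PUs who each perform a different single task. Let all costs be $1$ and all queues be empty. The first PU wins alone, and her offers are $d,d-1,\dots,1$. Thus $P=d$, while $P^*=1$, $m=0$ and $\delta=\delta_0=1$. So $P=\delta d(P^*+mn)$, whereas the right side of (1) is $2d^2H_d$.

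**The sign condition cannot be dropped.** Take one task and two PUs who can perform it, each with $c_i=1$ and $q_i/\gamma=2$. Then $w_i=-1$, $m=2$ and $\delta=\delta_0=-1$. We have $P=-1$ and $P^*=-2$, so (1) would read $-1\le-4$.

**The minimum in $\delta$ cannot be restricted to winners.** Take one task and two PUs who can perform it, with costs $1$ and $3$ and empty queues. Then $P=3$ and $P^*=1$. With $i$ ranging over $\mathcal U$, as printed in [1], we get $\delta=3$. With $i$ ranging only over $\mathcal S$, the ratio would be $1$, and (1) would read $3\le2$. This is why Section 3.2 defines $k_i$ for losers as well.

## 6. Conclusion

In this paper, we derived the approximation bound of LEPA from two short estimates. The queue-adjusted payments sum to at most $dW$, and $P^*+mn$ is at least the denominator of the bid ratio. For a nonnegative bid ratio, in the model of Section 3, these estimates replace the factor $2\theta dH_d$ by the optimal factor $d$. No approximation guarantee for greedy covering is required.

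## References

[1] Z. Zhang, S. He, M. Zhang, and J. Chen. LEPA: Incentivizing long-term privacy-preserving data aggregation in crowdsensing. arXiv:1712.08807, 2017.

[2] H. Jin, L. Su, D. Chen, K. Nahrstedt, and J. Xu. Quality of information aware incentive mechanisms for mobile crowd sensing systems. In *Proc. ACM MobiHoc*, 2015.

[3] H. Jin, L. Su, H. Xiao, and K. Nahrstedt. INCEPTION: Incentivizing privacy-preserving data aggregation for mobile crowd sensing systems. In *Proc. ACM MobiHoc*, pp. 341–350, 2016.

[4] L. Gao, F. Hou, and J. Huang. Providing long-term participation incentive in participatory sensing. In *Proc. IEEE INFOCOM*, 2015. arXiv:1501.02480.

[5] J. Sun. An incentive mechanism for periodical mobile crowdsensing from a frugality perspective. arXiv:1409.4010.

[6] D. Lehmann, L. I. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM*, 49(5), 2002.

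[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3), 1979.

[8] G. Dobson. Worst-case analysis of greedy heuristics for integer programming with nonnegative data. *Mathematics of Operations Research*, 7(4), 1982.

[9] Y. Singer. Budget feasible mechanisms. In *Proc. IEEE FOCS*, 2010. arXiv:1002.2334.

[10] N. Chen, N. Gravin, and P. Lu. On the approximability of budget feasible mechanisms. In *Proc. ACM-SIAM SODA*, 2011.

## Appendix A. Proof of Theorem 4

*Proof.* Inequality (3) holds for every choice among tied rounds. No gain exceeds $\sum_jr_j=d\,\Delta r$, so

$$P\le dW|\mathcal S|=d\delta_0\mu_0|\mathcal S|.$$

Each round lowers $\sum_j\lceil r'_j\rceil$ by at least one, and at least $\lceil r_j\rceil$ members of $\mathcal S^*$ can perform task $j$. Hence

$$|\mathcal S|\le\sum_{j\in\mathcal T}\lceil r_j\rceil\le\sum_{o\in\mathcal S^*}|\Gamma_o|\le\theta|\mathcal S^*|.$$

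Finally, (2) gives $\mu_0|\mathcal S^*|\le P^*+mn$. Combining the three estimates yields $P\le\delta_0\theta d\,(P^*+mn)$. $\square$
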